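# A Short Proof of the Complexity Bound for the Stochastic Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Levenberg-Marquardt (SLM) method of Hong et al. solves large least squares problems by building its gradient and its Gauss-Newton matrix from a single minibatch. Their main theorem bounds the average expected squared gradient norm over $K+1$ iterations by $D/\sqrt{K+1}$, for an explicit $D$, when the regularization is proportional to $\sqrt{K+1}$. We prove this bound, with the same $D$, in a few lines and without any matrix identity or auxiliary lemma. We assume a smooth objective, a bounded second moment of the stochastic gradient, and a bounded conditional fourth moment of the sampled Jacobian. These conditions are weaker than those used in the original proof. The original paper prints its two boundedness assumptions with first moments only, and we show by examples that the bound is false if either is read that literally.

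**Keywords:** Non-linear Least Squares · Stochastic Levenberg-Marquardt · Complexity Analysis · Minibatch Methods

## 1 Introduction

**Subsampling the Levenberg-Marquardt Method.** Adaptive optics systems need fresh estimates of the turbulence above a telescope. These estimates come from a least squares fit with few unknowns and a very large number of residuals. Hong et al. [6] accelerate the fit with SLM, which takes a regularized Gauss-Newton step on a random subset of the residuals. Their Theorem 1 states that, under smoothness and boundedness assumptions, SLM has the classical nonconvex rate of stochastic gradient descent (SGD).

**Leaving the Linear System Unsolved.** The matrix and the right-hand side of the SLM linear system depend on the same minibatch, so the expected step need not be a descent direction. The proof in [6] solves the system, expands the inverse with the Sherman-Morrison-Woodbury formula, and estimates the resulting matrix products in two further lemmas. All of this can be avoided. The system already writes an unbiased gradient estimate as a sum of two terms. After taking the inner product with the true gradient, one term is bounded by smoothness and the other by the Cauchy-Schwarz inequality.

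This paper makes two contributions. The main one is the resulting proof of [6, Theorem 1]. It keeps the constant and the full range of parameters, and it asks less than the original proof uses. The second is a pair of examples showing that the first-moment wording of two assumptions in [6] is too weak for the stated bound, so that no proof can work from that wording alone.

Section 2 recalls the problem and the earlier analyses. Section 3 contains the theorem and its complete proof. Section 4 compares the assumptions with those of [6] and is not needed for the proof. Section 5 concludes.

## 2 Problem Statement and Related Work

The problem is
$$
\min_{x\in\mathbb R^d} f(x):=\frac12\|F(x)\|^2=\frac12\sum_{i=1}^N F_i(x)^2, \tag{1}
$$
where $F:\mathbb R^d\to\mathbb R^N$ is continuously differentiable, with Jacobian $\nabla F(x)\in\mathbb R^{N\times d}$. Vector norms are Euclidean and matrix norms are spectral.

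The dependence between a stochastic gradient and its preconditioner is called coupling bias in [9]. Many analyses of subsampled Gauss-Newton methods remove it by hypothesis. Ren and Goldfarb [11] analyze a variant with exact gradients. Korbit and Zanon [8, Appendix D.3] use independent minibatches for the gradient and the curvature. Korbit et al. [7] assume an alignment condition on the preconditioned gradient, and Bergou et al. [2] require random models that are accurate with sufficient probability. Orvieto and Xiao [10] do allow the dependence, for a Gauss-Newton step that is a scalar multiple of the stochastic gradient. For the theorem considered here, the only earlier proof we know is the one in [6].

Our ingredients are standard. Summing a smoothness inequality over the iterations is the SGD argument of Ghadimi and Lan [5]. Viewing a damped step as an SGD step plus a second-order correction underlies [6], and also the analysis of tamed SGD by Eisenmann and Stillfjord [4]. Working with the equation that defines a step is customary for proximal methods [3]. The inequality that bounds our step length is a familiar one for Levenberg-Marquardt models; see, e.g., [1, Section 3.2]. Our point is that these tools, applied in mean square, already give the whole theorem.

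## 3 Complexity Analysis of the SLM Algorithm

Let $p$ be the minibatch size. At iteration $k$, a set of $p$ indices is drawn uniformly from $\{1,\dots,N\}$, independently of the past. The diagonal matrix $S^k$ has the entry $N/p$ at these indices and $0$ elsewhere. This is the scaling that gives $\mathbb E[S^k]=I$, as required in [6]. Write
$$
f^k=f(x^k),\qquad g^k=\nabla f(x^k)=\nabla F(x^k)^\top F(x^k),
$$
$$
\tilde g^k=\nabla F(x^k)^\top S^kF(x^k),\qquad J^k=S^k\nabla F(x^k),\qquad H^k=(J^k)^\top J^k .
$$
Thus $\mathbb E[\tilde g^k\mid x^k]=g^k$, and $H^k$ is symmetric positive semidefinite. Each of these random variables takes finitely many values, so all expectations below are finite.

**Algorithm 1** (the SLM iteration of [6]). Given $x^0\in\mathbb R^d$ and $\mu>0$, repeat for $k=0,\dots,K$:

1. Draw $S^k$, and form $H^k$ and $\tilde g^k$.
2. Let $s^k$ be the unique solution of
$$
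\mu s^k+H^ks^k=\tilde g^k. \tag{2}
$$
3. Set $x^{k+1}=x^k-s^k$.

As in the analysis of [6], the iteration runs without an early exit. The following assumptions involve constants $L,G,\kappa_J>0$ and are required for $k=0,\dots,K$.

**Assumption 1** (Smoothness). For all $x,y\in\mathbb R^d$,
$$
f(x)\le f(y)+\nabla f(y)^\top(x-y)+\tfrac L2\|x-y\|^2 .
$$

**Assumption 2** (Stochastic gradient). $\mathbb E\big[\|\tilde g^k\|^2\big]\le G^2$.

**Assumption 3** (Sampled Jacobian). $\mathbb E\big[\|J^k\|^4\mid x^k\big]\le\kappa_J^4$.

Assumption 3 holds in particular when $\|J^k\|\le\kappa_J$, which is the bound used in [6].

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\mu=\mu_0\sqrt{K+1}$, where $K\ge0$ and $\mu_0>0$. Then*
$$
\frac1{K+1}\sum_{k=0}^K\mathbb E\big[\|\nabla f(x^k)\|^2\big]\le\frac{D}{\sqrt{K+1}},
\qquad D:=\mu_0f^0+\frac{2\kappa_J^2G^2+LG^2}{2\mu_0}. \tag{3}
$$

*Proof.* For random vectors, use the inner product $\langle u,v\rangle=\mathbb E[u^\top v]$ and its norm $\|u\|_{\mathbb E}=\langle u,u\rangle^{1/2}$. Fix $k$ and omit it from $g,\tilde g,s,H$. Since $g$ is a function of $x^k$, Assumption 3 gives $\|Hg\|_{\mathbb E}\le\kappa_J^2\|g\|_{\mathbb E}$. Unbiasedness, and (2) with $H\succeq0$, give respectively
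$$
\|g\|_{\mathbb E}^2=\langle g,\tilde g\rangle
\qquad\text{and}\qquad
\mu\|s\|_{\mathbb E}^2\le\langle s,\tilde g\rangle .
$$
Hence $\|g\|_{\mathbb E}\le G$ and $\|s\|_{\mathbb E}\le G/\mu$, by Cauchy-Schwarz and Assumption 2.

Now take the inner product of (2) with $g$. Apply Assumption 1 to the first term and Cauchy-Schwarz to the second:
$$
\begin{aligned}
\|g\|_{\mathbb E}^2&=\mu\langle g,s\rangle+\langle Hg,s\rangle\\
&\le\mu\,\mathbb E[f^k-f^{k+1}]+\frac{\mu L}2\|s\|_{\mathbb E}^2+\kappa_J^2\|g\|_{\mathbb E}\|s\|_{\mathbb E}\\
&\le\mu\,\mathbb E[f^k-f^{k+1}]+\frac{(L+2\kappa_J^2)G^2}{2\mu}.
\end{aligned}
$$
Average over $k=0,\dots,K$. The differences sum to at most $f^0$ because $f\ge0$, and substituting $\mu=\mu_0\sqrt{K+1}$ gives (3). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$
\min_{0\le k\le K}\mathbb E\big[\|\nabla f(x^k)\|^2\big]\le \frac{D}{\sqrt{K+1}}.
$$

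*Proof.* The minimum is at most the average. ∎

## 4 Assessment of the Assumptions

**Comparison with the Original Proof.** Assumption 1 is the same as in [6]. The other two assumptions are printed there as
$$
\mathbb E\big[\|\tilde g^k\|\big]^2\le G^2, \tag{4}
$$
$$
\mathbb E\big[\|\nabla F(x^k)\|\big]\le\kappa_J, \tag{5}
$$
and $\mathbb E[\|J^k\|]\le\kappa_J$ is stated as a consequence of (5). The proof in [6] uses them in a stronger sense. Its Lemma 4 needs the conditional second moment of $\tilde g^k$, and its Lemma 3 replaces $\|J^k\|^2$ by $\kappa_J^2$ before any expectation is taken. The hypotheses under which the theorem is proved there are therefore
$$
\mathbb E\big[\|\tilde g^k\|^2\mid x^k\big]\le G^2
\qquad\text{and}\qquad
\|J^k\|\le\kappa_J. \tag{6}
$$
These imply Assumptions 2 and 3 with the same $G$ and $\kappa_J$. Theorem 1 thus contains the result established in [6].

**First Moments Do Not Suffice.** The next two examples show that neither (5) nor the literal form of (4) can replace the corresponding assumption of Theorem 1. Each example satisfies Assumption 1, (4) and (5), and violates (3).

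In both, $d=1$, $N=100$ and $p=1$. If index $i$ is drawn at iteration $k$, then
$$
\tilde g^k=100\,F_i(x^k)F_i'(x^k),\qquad \|J^k\|=100\,|F_i'(x^k)| .
$$
In both, $f(x)$ equals $x^2/2$ up to an additive constant, so $L=1$ and $g^k=x^k$.

**Example 1** (Assumption 3 cannot be replaced by (5)). Take
$$
F(x)=(x,0,\dots,0),\qquad x^0=1,\qquad \mu_0=10,\qquad K+1=1600,
$$
so that $\mu=400$. With probability $1/100$ the iterate is multiplied by $1-100/10400$, and otherwise it does not move. Hence $0<x^k\le1$, and Assumption 2 holds with $G=10$. Also $\|\nabla F(x^k)\|=\mathbb E[\|J^k\|]=1$, so (5) and its stated consequence hold with $\kappa_J=1$.

These constants give $D=20$, and the right-hand side of (3) is $1/2$. However, for every $k\le K$,
$$
\mathbb E[x^k]=\Big(1-\frac1{10400}\Big)^k\ge1-\frac{1600}{10400}>0.8 .
$$
By Jensen's inequality, the left-hand side of (3) exceeds $0.64$.

**Example 2** (Assumption 2 cannot be replaced by (4)). Let $b=(1,-1,0,\dots,0)\in\mathbb R^{100}$, and take
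$$
F_i(x)=\Big(400+\frac{(x-b_i)^2}{100}\Big)^{1/2},\qquad x^0=0,\qquad\mu_0=10^{-4},\qquad K+1=10^8,
$$
so that $\mu=1$ and $f^0=20000.01$. If index $i$ is drawn, then
$$
\tilde g^k=x^k-b_i,\qquad \|J^k\|\le\frac{|x^k-b_i|}{20},\qquad
x^{k+1}-b_i=\frac{H^k}{1+H^k}\,(x^k-b_i).
$$
Thus $x^{k+1}$ lies between $x^k$ and $b_i$, and all iterates stay in $[-1,1]$. It follows that $\|J^k\|\le0.1$ and $|x^{k+1}-b_i|\le0.02$.

Assumption 3 therefore holds with $\kappa_J=0.1$. So does (5), because $\nabla F(x^k)=\mathbb E[J^k\mid x^k]$. Since $\mathbb E|b_i|=0.02$, we have $\mathbb E|x^k|\le0.04$ and $\mathbb E|\tilde g^k|\le0.06$, so (4) holds with $G=0.06$. The right-hand side of (3) is then
$$
10^{-8}f^0+0.51\cdot0.06^2<0.003 .
$$
However, for every $k\ge1$ we have $|x^k|\ge0.98$ with probability at least $0.02$. The left-hand side of (3) therefore exceeds $0.019$.

**Remark 1.** A bound $\|\nabla F(x^k)\|\le\kappa$ on the full Jacobian along all iterates gives Assumption 3 with $\kappa_J=(N/p)\kappa$. Together with Assumptions 1 and 2, it therefore still yields the rate $1/\sqrt{K+1}$. Example 1 shows that one cannot simply take $\kappa_J=\kappa$.

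## 5 Conclusion

For a smooth least squares objective, with a second-moment bound on the stochastic gradient and a conditional fourth-moment bound on the sampled Jacobian, the complexity bound of Hong et al. follows from two inner products with the SLM linear system. The inner product with the step bounds the step length, and the inner product with the gradient gives the descent inequality. The Sherman-Morrison-Woodbury expansion and the estimates of inverse matrices are not needed, and the constant is unchanged.

## References

1. Bellavia, S., Malaspina, G., Morini, B.: Inexact Gauss-Newton methods with matrix approximation by sampling for nonlinear least-squares and systems. arXiv:2310.05501 (2023)
2. Bergou, E., Diouane, Y., Kungurtsev, V., Royer, C.W.: A stochastic Levenberg-Marquardt method using random models with complexity results. arXiv:1807.02176 (2018)
3. Bertsekas, D.P.: Incremental proximal methods for large scale convex optimization. Math. Program. 129, 163–195 (2011)
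4. Eisenmann, M., Stillfjord, T.: Sub-linear convergence of a tamed stochastic gradient descent method in Hilbert space. arXiv:2106.09286 (2021)
5. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23(4), 2341–2368 (2013)
6. Hong, Y., Bergou, E.H., Doucet, N., Zhang, H., Cranney, J., Ltaief, H., Gratadour, D., Rigaut, F., Keyes, D.: Outsmarting the atmospheric turbulence for ground-based telescopes using the stochastic Levenberg-Marquardt method. In: Euro-Par 2021: Parallel Processing. Springer (2021)
7. Korbit, M., Adeoye, A.D., Bemporad, A., Zanon, M.: Exact Gauss-Newton optimization for training deep neural networks. arXiv:2405.14402 (2024)
8. Korbit, M., Zanon, M.: Fast Gauss-Newton for multiclass cross-entropy. arXiv:2605.06081 (2026)
9. Nayak, N., et al.: Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756 (2026)
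10. Orvieto, A., Xiao, L.: An adaptive stochastic gradient method with non-negative Gauss-Newton stepsizes. arXiv:2407.04358 (2024)
11. Ren, Y., Goldfarb, D.: Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353 (2019)
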